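# Model Checking the Logic of *Meets* and *Started-by* over $m=O(\log n)$ States is $\mathbf{P}^{\mathbf{NP}[O(m\log n/\log m)]}$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the homogeneity assumption, model checking the interval logic $\mathsf{AB}$ of Allen's relations *Meets* and *Started-by* is $\mathbf{P}^{\mathbf{NP}}$-complete. The known reduction builds a system that grows polynomially with the formula. We ask what the problem costs when the system is small. Let $n$ be the input length, and let the number of states be bounded by an efficiently computable, nondecreasing function $m$ with $2\le m(n)=O(\log n)$. We prove that the problem is then complete for polynomial time with $O(m\log n/\log m)$ queries to an $\mathbf{NP}$ oracle, with or without the modality for *Met-by*. We also classify all fixed systems: checking $\mathsf{AB}$ formulas is in $\mathbf{P}$ if no state of the reachable bisimulation quotient lies on two simple cycles, and is $\mathbf{P}^{\mathbf{NP}[O(\log n)]}$-complete otherwise. Finally, for $m=\omega(\log n)$, a polynomial-time algorithm with $n^{o(1)}$ queries would yield an inclusion of complexity classes that fails relative to an oracle.

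## 1 Introduction

This paper studies how the cost of model checking the logic $\mathsf{AB}$ depends on the number of states of the system. The logic is a fragment of Halpern and Shoham's HS [7], whose modalities correspond to Allen's relations between intervals [1]. In the framework of Molinari et al. [13], intervals are the finite paths of a Kripke structure. A proposition letter holds on a path when it holds at all of its states (*homogeneity*).

Bozzelli, Molinari, Montanari, Peron, and Sala proved that model checking for $\mathsf{AB}$ and $\mathsf{A\overline{A}B}$ is $\mathbf{P}^{\mathbf{NP}}$-complete [3]; see also [4, 12]. States are a resource in both halves of their proof. Their algorithm calls the oracle once for each state and each occurrence of $\langle A\rangle$ or $\langle\overline A\rangle$. Their reduction spends fresh states on every Boolean variable. It is natural to ask how many oracle calls a state is really worth.

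We show that $m$ states are worth $m\log n/\log m$ adaptive queries, in the sense of completeness, throughout the range $2\le m=O(\log n)$. For example, with logarithmically many states the problem is complete for $\mathbf{P}^{\mathbf{NP}[O(\log^2 n/\log\log n)]}$. In this range the lower bound needs no specially designed system. Any efficiently constructible family of strongly connected, bisimulation-minimal $m$-state structures will do, provided that they are not simple cycles. We also obtain a dichotomy for fixed systems, and a relativization barrier that starts as soon as $m=\omega(\log n)$. As in [3], we use the non-strict semantics. Formulas are written as strings, without sharing of subformulas.

**Related work.** Gottlob [6] introduced weighting functions to evaluate trees of $\mathbf{NP}$ queries with $O(\log n)$ oracle calls. Schnoebelen [14] studied trees whose nodes are vectors of queries. He obtained completeness for $\mathbf{P}^{\mathbf{NP}[O(\log^2 n)]}$ by restricting how a query reads the vectors below it, whereas we restrict their length.

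The closest upper bound is due to Gharibian and Rudolph [5], who evaluate query graphs of separator number $s$ with $O(s\log n)$ queries in time $n^{O(s)}$. The queries of [3] form a graph of treewidth less than $2m$, so their theorem gives $O(m\log n)$ queries in time $n^{O(m)}$. This already covers our general upper bound when $m$ is constant. We reduce the time to $2^{O(m)}n^{O(1)}$, save a factor $\log m$ in the queries, and prove matching hardness. Our algorithm combines Gottlob's weights with recursive separators, as [5] does. It also tabulates contexts with one hole, an idea familiar from tree contraction [11].

Our reduction certifies positive answers directly and checks negative ones by a negated subformula. This device comes from Laroussinie, Markey, and Schnoebelen [10] and from [3]. Finally, Kuhtz and Finkbeiner [9] identified components with two cycles as the source of $\mathbf{PSPACE}$-hardness for LTL. Our dichotomy uses the same graph condition, applied to the bisimulation quotient.

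**Organization of the paper.** Section 2 fixes the notation. Section 3 gives the algorithm, and Section 4 the matching lower bound. Section 5 treats fixed systems and systems of superlogarithmic size.

## 2 Preliminaries

**Kripke structures and the logic $\mathsf{A\overline{A}B}$.** A Kripke structure $\mathcal K=(AP,W,\delta,\mu,w_0)$ has a finite set $W$ of states, a left-total edge relation $\delta$, a labelling $\mu:W\to 2^{AP}$, and an initial state $w_0$. A *track* $\rho$ is a nonempty finite path. Its length is $|\rho|$, its $i$-th state is $\rho(i)$, and its endpoints are $\mathrm{fst}(\rho)$ and $\mathrm{lst}(\rho)$. Formulas are built from letters, Boolean connectives, and three modalities:

- $\rho\models p$ iff $p\in\mu(v)$ for every state $v$ of $\rho$;
- $\rho\models\langle A\rangle\phi$ iff some track starting at $\mathrm{lst}(\rho)$ satisfies $\phi$;
- $\rho\models\langle\overline A\rangle\phi$ iff some track ending at $\mathrm{fst}(\rho)$ satisfies $\phi$;
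- $\rho\models\langle B\rangle\phi$ iff some nonempty proper prefix of $\rho$ satisfies $\phi$.

We write $[B]$ for $\neg\langle B\rangle\neg$. The fragment $\mathsf{AB}$ omits $\langle\overline A\rangle$. Model checking asks whether $\mathcal K\models\psi$, that is, whether all tracks starting at $w_0$ satisfy $\psi$. We use the following result.

**Fact 1** ([2, Theorem 10], in the form used in [3, Section 3]). *If a track satisfies an $\mathsf{A\overline{A}B}$ formula $\phi$, then so does a track with the same endpoints and length at most $|W|(2|\phi|+1)^2$.*

A strongly connected component $C$ is *branching* if some state of $C$ has two distinct successors in $C$. A structure is *flat* if it has no branching component; equivalently, no state lies on two simple cycles. It is *minimal* if no two distinct states are bisimilar. We write $\mathcal K^*$ for the bisimulation quotient of the part of $\mathcal K$ reachable from $w_0$. This quotient is minimal.

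The structure $\mathcal K_m$ has $m$ states and all $m^2$ edges, and each state $u$ carries just its own letter $p_u$. Thus $\mathcal K_2$ is the structure in Figure 1 of [3].

**Bounded queries and small systems.** The class $\mathbf{P}^{\mathbf{NP}[O(f)]}$ consists of the languages decidable in polynomial time with $O(f(n))$ adaptive queries to SAT. Hardness refers to polynomial-time many-one reductions, and logarithms are binary.

A *state bound* is a nondecreasing integer function $m$, computable in time polynomial in $n$, with $2\le m(n)\le n+2$. For a fragment $\mathsf F$, let $\mathrm{MC}_m(\mathsf F)$ be the set of pairs $(\mathcal K,\psi)$ such that $\psi\in\mathsf F$, $\mathcal K\models\psi$, and $|W|\le m(n)$. Here $n$ is the length of the encoded pair. We assume $n>|W|$ and $n>|\psi|$.

**The general picture.** The table summarizes the results for $\mathsf{AB}$.

| Systems | Complexity | Reference |
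|---|---|---|
| fixed $\mathcal K$, with $\mathcal K^*$ flat | in $\mathbf P$ | Theorem 3 |
| any other fixed $\mathcal K$ | $\mathbf{P}^{\mathbf{NP}[O(\log n)]}$-complete | Theorem 3 |
| state bound $m=O(\log n)$ | $\mathbf{P}^{\mathbf{NP}[O(m\log n/\log m)]}$-complete | Corollary 3 |
| any state bound $m$ | hard for that class; $O(m\log n/\log m)$ queries suffice in time $2^{O(m)}n^{O(1)}$ | Corollary 2, Theorem 1 |
| unrestricted | $\mathbf{P}^{\mathbf{NP}}$-complete | [3] |

## 3 A model checking algorithm for $\mathsf{A\overline{A}B}$ formulas with few queries

Fix an instance $(\mathcal K,\psi)$ of length $n$. In this section $m=|W|$.

Let $T$ be the tree whose nodes are the occurrences of subformulas $\langle A\rangle\phi$ and $\langle\overline A\rangle\phi$ in $\langle A\rangle\neg\psi$. The children of a node are the maximal such occurrences in its body $\phi$. The tree has at most $n$ nodes.

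For $t=\langle A\rangle\phi$ (resp., $t=\langle\overline A\rangle\phi$), let $\mathrm{val}(t)$ be the set of first (resp., last) states of the tracks satisfying $\phi$. A track satisfies $t$ iff its last (resp., first) state is in $\mathrm{val}(t)$. Moreover, $\mathcal K\models\psi$ iff $w_0\notin\mathrm{val}(t_{\rm root})$.

Suppose that each child $c$ of $t$ is given a tentative value $S_c\subseteq W$. We can evaluate the body $\phi$ of $t$ on a given track, using $S_c$ in place of $\mathrm{val}(c)$, in polynomial time by dynamic programming over prefixes. Let $R(t,v,(S_c)_c)$ say that this evaluation succeeds on some track of length at most $m(2|\phi|+1)^2$ that starts (resp., ends) at $v$. This is the oracle of [3]. It is an $\mathbf{NP}$ predicate, and Fact 1 gives

$$R\big(t,v,(\mathrm{val}(c))_c\big)\iff v\in\mathrm{val}(t).\tag{1}$$

We cut $T$ into pieces that each depend on at most one outside value. A *region* is a nonempty connected set $D$ of nodes such that at most one node outside $D$ has its parent in $D$. That node, if it exists, is the *hole* of $D$. The topmost node of $D$ is its *root*.

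**Lemma 1.** *Given a region $D$ and an integer $k\ge2$, one can find in polynomial time a set $P\subseteq D$ of at most $2k+1$ nodes, containing the root of $D$, with the following property. Each connected component of $D\setminus P$ is a region of size at most $|D|/k$, and its hole, if any, is in $P$.*

*Proof.* Process $D$ bottom-up. Let $U(t)$ consist of $t$ and the nodes of $D$ reached from $t$ by descending through unmarked nodes only. Mark $t$ if $|U(t)|>|D|/k$. The sets $U(t)$ of marked nodes are disjoint, so fewer than $k$ nodes are marked. A connected set of unmarked nodes is contained in $U(t)$ for its topmost node $t$, so it has size at most $|D|/k$.

Take the marked nodes, the root, and the parent of the hole, if there is one. Close this set of at most $k+1$ nodes under lowest common ancestors. The result $P$ lies in $D$ and has at most $2k+1$ nodes.

Let $D'$ be a component of $D\setminus P$. A node outside $D'$ with its parent in $D'$ is not the hole of $D$, so it is in $P$. Suppose there were two such nodes. As $D'$ is connected, neither is an ancestor of the other. Their lowest common ancestor then lies on the path between their parents, hence in $D'$. But it also belongs to $P$, a contradiction. ∎

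Set $k=\lceil\sqrt{m+1}\,\rceil$ and apply Lemma 1 recursively, starting from the region $T$ at *level* $0$. We call the nodes of $P$ the *pivots* of $D$, and the components of $D\setminus P$ its *subregions*. They lie one level deeper than $D$. From now on, "region" means a region of this decomposition. Levels are at most $\log_k n$, and each node is a pivot of exactly one region. In each region, number the pivots $t_0,t_1,\dots$ so that ancestors precede descendants.

A *question* is a triple $(t,H,v)$ with $t\in T$, $H\subseteq W$, and $v\in W$. Informally, it asks whether $v$ would belong to the value of $t$ if the hole of the region of which $t$ is a pivot had value $H$. An *assignment* $y$ gives each question a bit. Put $y[t,H]=\{v: y(t,H,v)=1\}$.

Let $t$ be a pivot of $D$. The *condition* of $(t,H,v)$ under $y$ is $R(t,v,(S_c)_c)$, where

$$S_c=\begin{cases}
H&\text{if $c$ is the hole of $D$,}\\
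y[c,H]&\text{if $c$ is a pivot of $D$,}\\
y[c,\,y[h,H]]&\text{if $c$ is the root of a subregion of $D$ with hole $h$,}\\
y[c,\emptyset]&\text{if $c$ is the root of a subregion of $D$ without a hole.}
\end{cases}$$

For questions $e,e'$, write $e\prec e'$ if one of the following holds:

- $e=(t_j,H,v)$ and $e'=(t_i,H,v')$, for pivots of the same region with $i<j$;
- $e$ and $e'$ concern pivots of regions $D$ and $D'$, respectively, with $D\subsetneq D'$.

This is a strict partial order, and the condition of $e'$ reads only bits $y(e)$ with $e\prec e'$. (In the third case above, $h$ is a pivot of $D$ and a proper descendant of $t$.) Hence there is a unique assignment $y^*$ that gives $1$ to exactly those questions whose conditions hold under it.

**Lemma 2.** *Let $t$ be a pivot of $D$. If $D$ has no hole, or if $H$ is the value $\mathrm{val}$ of its hole, then $y^*[t,H]=\mathrm{val}(t)$.*

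*Proof.* We use induction on the height of $t$ in $T$. By (1), it suffices to show that $S_c=\mathrm{val}(c)$ for every child $c$. In the first case this is the assumption. In the second and fourth it is the inductive hypothesis for $c$. In the third, the inductive hypothesis for $h$ gives $y^*[h,H]=\mathrm{val}(h)$. The inductive hypothesis for $c$, which is a pivot of the subregion with hole $h$, then gives $S_c=\mathrm{val}(c)$. ∎

An assignment is *sound* if the condition of every question with bit $1$ holds under it. Soundness is certified by one track for each such question. Put

$$M=2^m(m+1)^{2k+1}.$$

If $t_j$ is a pivot of a region of level $d$, give $(t_j,H,v)$ the weight $M^d(m+1)^j$. The weight of an assignment is the total weight of its questions with bit $1$.

**Lemma 3.** *The assignment $y^*$ is the unique sound assignment of maximum weight.*

*Proof.* Let $e=(t_j,H,v)$ belong to a region of level $d$. The questions $e'\succ e$ of the same region have total weight

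$$M^d\,m\sum_{i<j}(m+1)^i=M^d\big((m+1)^j-1\big).$$

All the questions about the pivots of one region of level $d'$ together weigh at most

$$2^mM^{d'}\big((m+1)^{2k+1}-1\big)\le M^{d'+1}-M^{d'}.\tag{2}$$

The regions strictly containing that of $e$ are one for each level $d'<d$, so they contribute at most $M^d-1$. Therefore $e$ is heavier than all the questions $e'\succ e$ together.

Now let $y\neq y^*$ be sound. Some question $e$ has bit $0$ although its condition holds. Give $e$ the bit $1$, and give every $e'\succ e$ the bit $0$. By transitivity, no condition outside $\{e':e'\succ e\}$ reads a changed bit. The new assignment is thus sound, and it is heavier than $y$. ∎

> **Algorithm 1** $\mathtt{SmallMC}(\mathcal K,\psi)$
> 1. Build $T$, its regions, and the list of questions with their weights.
> 2. Find the maximum weight $\Omega^*$ of a sound assignment by binary search with the oracle.
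> 3. Ask whether some sound assignment of weight $\Omega^*$ gives $1$ to $(t_{\rm root},\emptyset,w_0)$.
> 4. Accept iff the answer is negative.

**Theorem 1.** *Model checking for $\mathsf{A\overline{A}B}$, on instances of length $n$ with $m$ states, can be done in time $2^{O(m)}n^{O(1)}$ with $O(m\log n/\log(m+1))$ queries to SAT.*

*Proof.* Algorithm 1 is correct by Lemmas 2 and 3. There are at most $nm2^m$ questions, so each oracle call is an $\mathbf{NP}$ query of length $2^{O(m)}n^{O(1)}$. By (2), the total weight is at most $nM^{1+\log_kn}$. Our choice of $k$ gives

$$\log M=m+(2k+1)\log(m+1)=O(m),\qquad \log_kn\le\frac{2\log n}{\log(m+1)}.$$

Since $n\ge m+1$, the binary search takes $O(m\log n/\log(m+1))$ steps. ∎

The saving of $\log m$ can be read off $M$. Each level pays $m$ bits for the possible values of a hole, but only $\log(m+1)$ bits for a pivot. So a level can afford $\sqrt m$ pivots at the same asymptotic price as one.

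As $x/\log(x+1)$ is increasing, we obtain the following.

**Corollary 1.** *For every state bound $m=O(\log n)$, the problem $\mathrm{MC}_m(\mathsf{A\overline{A}B})$ is in $\mathbf{P}^{\mathbf{NP}[O(m\log n/\log m)]}$.*

## 4 $\mathbf{P}^{\mathbf{NP}[O(m\log n/\log m)]}$-hardness of model checking for $\mathsf{AB}$ formulas

Like [3], we start from the problem SNSAT of [10].

**Definition 1.** An SNSAT instance $\mathcal I$ *with $q$ stages* is a list of Boolean formulas $F_i(x_1,\dots,x_{i-1},Z_i)$, for $1\le i\le q$. The sets $Z_i$ of variables are pairwise disjoint and contain no $x_j$. Inductively, $v_{\mathcal I}(x_i)=\top$ iff $F_i(v_{\mathcal I}(x_1),\dots,v_{\mathcal I}(x_{i-1}),Z_i)$ is satisfiable. The instance is *positive* if $v_{\mathcal I}(x_q)=\top$.

We have too few states to give each variable its own. We shall encode variables by positions along a track, and use states only to pass answers from a subformula to its parent.

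A *state formula* is a formula whose truth on a track depends only on the last state. Examples are $\langle A\rangle\phi$ and Boolean combinations of such formulas. For a state formula $\theta$, define

$$\ell_{>i}=\langle B\rangle^i\top,\qquad \ell_{=i}=\ell_{>i-1}\wedge\neg\ell_{>i},\qquad \mathrm{at}_i(\theta)=\langle B\rangle(\ell_{=i}\wedge\theta).$$

The first two formulas test the length of a track. The third holds on $\rho$ iff $|\rho|>i$ and $\rho(i)\models\theta$.

A *name* of a state $u$ is an $\mathsf{AB}$ state formula $\nu_u$ that holds at $u$ and at no other state. In $\mathcal K_m$ we can take $\nu_u=\langle A\rangle p_u$. If $u$ is reachable, then every state formula $\theta$ satisfies

$$u\models\theta\iff\mathcal K\models[B]\bot\to\langle A\rangle(\nu_u\wedge\theta).\tag{3}$$

In a minimal structure, names come from the Hennessy–Milner argument [8].

**Lemma 4.** *Names for all states of a minimal structure $\mathcal K$ can be computed in time $2^{O(|W|)}|\mathcal K|^{O(1)}$.*

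*Proof.* Maintain a list of state formulas, initially empty, and partition $W$ by their truth values. Each class $X$ is defined by a conjunction $\gamma_X$ that contains each listed formula once, possibly negated. Extend the list in either of two ways:

- if two states of a class disagree on a letter $p$, append $\langle A\rangle p$;
- if they disagree on having a successor in a class $X$, append $\langle A\rangle(\ell_{=2}\wedge\gamma_X)$.

Each step refines the partition, so there are fewer than $|W|$ steps. The final partition is a bisimulation, so its classes are singletons. Each step at most doubles the total length of the list and adds $O(|W|)$ symbols. ∎

Fix a branching component $C$, together with names for its states. A *block* consists of:

- a set $Y$ of Boolean variables;
- a Boolean formula $G_v$ over $Y$ for each $v\in C$, called the *goal* at $v$;
- $\mathsf{AB}$ state formulas $\theta_1,\dots,\theta_h$, called the *inputs*;
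- a Boolean formula $E_{j,u}$ over $Y$ for each $j\le h$ and $u\in C$, called the *trigger* of $\theta_j$ at $u$.

Goals and triggers left unspecified are $\bot$. A valuation $\omega$ of $Y$ is *admissible* if, for all $j$ and $u$, $\omega\models E_{j,u}$ implies $u\models\theta_j$.

**Lemma 5.** *For every block there is an $\mathsf{AB}$ state formula $\beta$ such that, for all $v\in C$, $v\models\beta$ iff some admissible valuation satisfies $G_v$. Each input is inserted into $\beta$ exactly once. The rest of $\beta$ is computable in time polynomial in the sizes of $\mathcal K$, $Y$, the names, the goals, and the triggers.*

*Proof.* Let $o\in C$ have distinct successors $a,b\in C$. Inside $C$, choose shortest tracks $\pi_v$ from each $v\in C$ to $o$. Both concatenations $\pi_a\pi_b$ and $\pi_b\pi_a$ can follow $o$, end at $o$, and have length $\lambda=|\pi_a|+|\pi_b|$. They differ in their first state.

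Let $Y=\{y_1,\dots,y_N\}$ and $L=|C|+N\lambda$. Put

$$\widehat y_i=\bigvee_{v\in C}\Big(\mathrm{at}_1(\nu_v)\wedge\mathrm{at}_{|\pi_v|+(i-1)\lambda+1}(\nu_a)\Big).$$

For a Boolean formula $G$, let $\widehat G$ result from replacing each $y_i$ by $\widehat y_i$. Every track $\rho$ induces a valuation $\omega_\rho$, given by the truth values of the $\widehat y_i$ on $\rho$. Only positions up to $L$ are tested, so all prefixes of $\rho$ longer than $L$ induce the same valuation as $\rho$. Define $\beta=\langle A\rangle(\beta_1\wedge\beta_2\wedge\beta_3)$, where

$$\begin{aligned}
\beta_1&=\bigvee_{v\in C}\big(\mathrm{at}_1(\nu_v)\wedge\widehat G_v\big),\\
\beta_2&=\bigwedge_{u\in C}\langle B\rangle(\ell_{>L}\wedge\nu_u),\\
\beta_3&=\bigwedge_{j\le h}[B]\Big(\big(\ell_{>L}\wedge\bigvee_{u\in C}(\nu_u\wedge\widehat E_{j,u})\big)\to\theta_j\Big).
\end{aligned}$$

Suppose that a track $\rho$ from $v$ satisfies all three formulas. By $\beta_1$, we have $\omega_\rho\models G_v$. If $\omega_\rho\models E_{j,u}$, then $\beta_2$ provides a proper prefix longer than $L$ that ends at $u$. This prefix satisfies $\widehat E_{j,u}$, so $u\models\theta_j$ by $\beta_3$. Hence $\omega_\rho$ is admissible.

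Conversely, let $\omega\models G_v$ be admissible. Take the track $\pi_v\sigma_1\cdots\sigma_N$, where $\sigma_i=\pi_a\pi_b$ if $\omega(y_i)=\top$ and $\sigma_i=\pi_b\pi_a$ otherwise. Extend it inside $C$ until $\beta_2$ holds. The resulting track induces $\omega$, so it also satisfies $\beta_1$ and $\beta_3$. ∎

Let $C=\{u_1,\dots,u_s\}$, and let $\mathcal I$ have $q$ stages. We split the stages into groups of $s$, so that one formula can report the answers of a whole group. For $r=js+k$ with $j\ge0$ and $1\le k\le s$, put

$$\mathrm{st}(r)=u_k,\qquad I(r)=\{js+1,\dots,r\}.$$

Let $\mathrm{Pre}(r)$ consist of $s,2s,\dots,js$, together with $r-1$ if $k>1$. The sets $I(p)$, for $p\in\mathrm{Pre}(r)$, partition $\{1,\dots,r-1\}$.

For $r=1,\dots,q$, let $\psi_r$ be the formula that Lemma 5 gives for the following block over the variables of $\mathcal I$.

- For $i\in I(r)$, the goal at $\mathrm{st}(i)$ is $x_i\wedge\bigwedge_{l\le r}(x_l\to F_l)$.
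- The inputs are $\neg\psi_p$, for $p\in\mathrm{Pre}(r)$.
- For $l\in I(p)$, the trigger of $\neg\psi_p$ at $\mathrm{st}(l)$ is $\neg x_l$.

**Theorem 2.** *For all $r\le q$ and $i\in I(r)$, we have $\mathrm{st}(i)\models\psi_r$ iff $v_{\mathcal I}(x_i)=\top$. Moreover, $\psi_q$ can be written out in time $(s+1)^{\lceil q/s\rceil}$ times a polynomial in the sizes of $\mathcal I$, $\mathcal K$, and the names.*

*Proof.* We use induction on $r$. By the inductive hypothesis, a valuation $\omega$ is admissible iff

$$\omega(x_l)=\bot\ \text{ implies }\ v_{\mathcal I}(x_l)=\bot,\quad\text{for all }l<r.\tag{4}$$

($\Leftarrow$) Extend $v_{\mathcal I}$ by choosing values of $Z_l$ that satisfy $F_l$ whenever $v_{\mathcal I}(x_l)=\top$. This valuation is admissible. If $v_{\mathcal I}(x_i)=\top$, it satisfies the goal at $\mathrm{st}(i)$.

($\Rightarrow$) Let $\omega$ be admissible and satisfy the goal at $\mathrm{st}(i)$. We show by induction on $l\le i$ that $\omega(x_l)=v_{\mathcal I}(x_l)$. If $\omega(x_l)=\top$, then $\omega$ satisfies $F_l$ with the correct values of $x_1,\dots,x_{l-1}$, so $v_{\mathcal I}(x_l)=\top$. If $\omega(x_l)=\bot$, then $l<i\le r$, and (4) applies. Thus $v_{\mathcal I}(x_i)=\omega(x_i)=\top$.

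Let $N_r$ be the number of blocks in $\psi_r$, counted with repetitions. Since each input is inserted once, $N_r=1+\sum_{p\in\mathrm{Pre}(r)}N_p$. We claim that $N_{js+k}=k(s+1)^j$. Indeed, inductively,

$$N_{js+k}=1+\sum_{i<j}s(s+1)^i+(k-1)(s+1)^j=k(s+1)^j.$$

Hence $N_q\le(s+1)^{\lceil q/s\rceil}$. ∎

**Corollary 2.** *For every state bound $m$, the problem $\mathrm{MC}_m(\mathsf{AB})$ is $\mathbf{P}^{\mathbf{NP}[O(m\log n/\log m)]}$-hard, already on the structures $\mathcal K_{m(n)}$. If $m=O(\log n)$, these can be replaced by any sequence of structures whose $n$-th member is computable in time polynomial in $n$, has $m(n)$ states, is minimal and strongly connected, and is not a simple cycle.*

*Proof.* In both cases the whole structure is a branching component with $m=m(n)$ states. Names are available in time polynomial in $n$, by Lemma 4 in the second case.

Consider a polynomial-time machine that makes at most $a\,m\log n/\log m$ queries on an input of length $n\ge2$, where $a$ is a positive integer constant. Let $j$ be least with $m^j\ge n^a$, and let $q=jm+1$. The machine makes fewer than $q$ queries.

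The Cook–Levin construction gives an SNSAT instance with $q$ stages, in which the variables $x_l$ stand for the oracle answers. For $i<q$, the formula $F_i$ is satisfiable iff, after the answers $x_1,\dots,x_{i-1}$, the machine asks an $i$-th query and that query is satisfiable. The formula $F_q$ is satisfiable iff the machine accepts with the answers $x_1,\dots,x_{q-1}$. This instance is positive iff the machine accepts.

Apply Theorem 2, and then (3) with $u=\mathrm{st}(q)$ and $\theta=\psi_q$. The reduction takes polynomial time because

$$(m+1)^{\lceil q/m\rceil}\le m^{2(j+1)}\le m^4n^{2a}.$$

Finally, pad the formula with conjuncts $\top$ to length at least $n$. As $m$ is nondecreasing, the output respects the state bound. ∎

Corollaries 1 and 2 give our main result.

**Corollary 3.** *For every state bound $m=O(\log n)$, the problems $\mathrm{MC}_m(\mathsf{AB})$ and $\mathrm{MC}_m(\mathsf{A\overline{A}B})$ are $\mathbf{P}^{\mathbf{NP}[O(m\log n/\log m)]}$-complete.*

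The representation of formulas matters here. The formula $\psi_q$ always has polynomially many distinct subformulas. If sharing is allowed, Theorem 2 therefore makes model checking $\mathbf{P}^{\mathbf{NP}}$-hard already on $\mathcal K_2$.

## 5 Fixed systems and larger systems

**Fixed systems.** The two bounds classify every single structure.

**Theorem 3.** *Fix a finite Kripke structure $\mathcal K$. Deciding whether $\mathcal K\models\psi$, for a given $\mathsf{AB}$ formula $\psi$, is in $\mathbf P$ if $\mathcal K^*$ is flat. Otherwise it is $\mathbf{P}^{\mathbf{NP}[O(\log n)]}$-complete.*

*Proof.* The quotient map $f$ preserves labels and edges, and every track of $\mathcal K^*$ from $f(v)$ lifts to a track of $\mathcal K$ from $v$. By induction on formulas, a track of reachable states and its image satisfy the same $\mathsf{AB}$ formulas. We may thus assume $\mathcal K=\mathcal K^*$.

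Suppose that $\mathcal K$ is flat. A track visits each component in at most one stretch, and the order of the stretches is forced by reachability. Each stretch is determined by its first state and its length. There are therefore at most $(|W|L+1)^{|W|}$ tracks of length at most $L$. Enumerating them decides $R$ in polynomial time, and (1) then evaluates $T$ bottom-up.

Otherwise, $\mathcal K$ has a reachable branching component of constant size $s\ge2$, and its states have names by Lemma 4. The reduction of Corollary 2, carried out in this component with $m=s$, gives hardness. Membership follows from Theorem 1. ∎

Both introductory examples of [3] fall on the hard side. The structure $\mathcal K_2$ and the three-process scheduler $\mathcal K_{Sched}$ are minimal and have a reachable branching component.

**Superlogarithmic systems.** For $m=\omega(\log n)$, Algorithm 1 no longer runs in polynomial time. We show that an oracle obstacle appears at exactly this point.

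A *$k$-bit loop* works on an input $\xi$ of length $n$ with a register $y\in\{0,1\}^{k(n)}$, initially zero. It runs for a prescribed polynomial number of steps. At step $t$ it obtains the truth value $a$ of an $\mathbf{NP}$ predicate $Q(\xi,t,y)$. It then replaces $y$ by $U(\xi,t,y,a)$, where $U$ is computable in polynomial time. It accepts if the first bit of the final register is $1$. Let $\mathbf{Loop}(k)$ be the class of languages decided in this way, up to finitely many inputs. Relative to an oracle, both $Q$ and $U$ may consult the oracle.

**Theorem 4.** *Let $m=\omega(\log n)$ be a state bound, and let $k=\lfloor(m-1)/2\rfloor$.*

1. *$\mathrm{MC}_m(\mathsf{AB})$ is $\mathbf{Loop}(k)$-hard. Hence, if it is decidable in polynomial time with $n^{o(1)}$ queries to SAT, then $\mathbf{Loop}(k)\subseteq\mathbf{P}^{\mathbf{NP}[n]}$.*
2. *Relative to some oracle, $\mathbf{Loop}(k)\not\subseteq\mathbf{P}^{\mathbf{NP}[n]}$.*

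*Proof.* (Item 1) Fix a loop and an input $\xi$ of length $n$. Let $y^t$ be the register after $t$ steps. In $\mathcal K_{m(n)}$, pick distinct states $*$ and $(i,b)$, for $1\le i\le k$ and $b\in\{0,1\}$. We build state formulas $\theta_t$ that hold at $(i,b)$ iff $y^t_i=b$, starting with $\theta_0=\bigvee_i\nu_{(i,0)}$.

Let $\Gamma_t(y,Z)$ be a Cook–Levin formula that, for each $y$, is satisfiable iff $Q(\xi,t,y)$ holds. Apply Lemma 5 to obtain $\eta_t$ from the following block. Its only input is $\theta_t$, with trigger "$y_i=b$" at $(i,b)$. Its goals are "$y_i\ne b$" at $(i,b)$ and $\Gamma_t$ at $*$. Admissibility means exactly that $y=y^t$. Thus $\neg\eta_t$ holds at $(i,b)$ iff $y^t_i=b$, and it holds at $*$ iff $Q(\xi,t,y^t)$ is false.

The block for $\theta_{t+1}$ has the single input $\neg\eta_t$. It has the same triggers, and also the trigger $\neg a$ at $*$, where $a$ is a new variable. Its goal at $(i,b)$ is

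$$(a\to\Gamma_t)\ \wedge\ \text{“bit $i$ of $U(\xi,t,y,a)$ is $b$”},$$

where the second conjunct is expressed with fresh auxiliary variables. Admissibility and the first conjunct can be met exactly when $y=y^t$ and $a$ is the correct answer. So $\theta_{t+1}$ is as required.

Every block has one input, so the last formula has polynomial length. Apply (3) at the state $(1,1)$, and pad as before. The second assertion follows because $(n^{O(1)})^{o(1)}\le n$ for large $n$.

(Item 2) Put $h=\lfloor k(n)/2\rfloor$ and $q=n+1$. For $0\le t\le q$ and $x\in\{0,1\}^h$, the *cell* $(t,x)$ is the set of strings $\langle1^n,t,x,y,z\rangle$ with $y,z\in\{0,1\}^h$. Given an oracle $O$, let $f_t(x)$ be the largest $y$ occurring in a string of this cell that belongs to $O$, or $0^h$ if there is none. Let $x_0=0^h$ and $x_{t+1}=f_t(x_t)$. The language $L(O)$ contains the words of length $n$ iff $x_{q+1}$ begins with $1$. Prefix search computes each $x_{t+1}$ from $x_t$ with $h$ queries and $2h$ register bits. So $L(O)\in\mathbf{Loop}(k)$ relative to $O$.

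We defeat in turn each polynomial-time machine with at most $n$ queries, fixing finitely many strings of $O$ each time. Move the deterministic computation of the machine into its queries. We may then assume that it asks exactly $q$ queries, numbered from $0$, to an $\mathbf{NP}^O$ predicate. Each is determined by the input and the earlier answers, and the last answer is the verdict. Let the polynomial $p(n)$ bound the number of strings read on a computation path of this predicate.

Call a cell *untouched* if none of its strings has been fixed. Choose $n$ so that all its cells are untouched and $2^h>q\,p(n)+2$. This is possible since $h=\omega(\log n)$. On input $1^n$, we maintain three properties before query $t$:

- the fixed strings determine $x_0,\dots,x_t$ and all earlier answers;
- the cell $(t,x_t)$ is untouched;
- at most $t\,p(n)$ strings are fixed in the cells $(t',x)$ with $t'\ge t$.

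Let $y$ be least such that $(t+1,y)$ is untouched. Consider the oracles that respect the fixed strings and have $f_t(x_t)=y$. If query $t$ is false for all of them, fix the whole cell $(t,x_t)$ so that $f_t(x_t)=y$.

Otherwise, take one for which the query is true, and fix, as in that oracle, the strings read on an accepting path. At least two cells $(t+1,\cdot)$ remain untouched, so some $(t+1,y')$ with $y'>y$ does. Some string $\langle1^n,t,x_t,y',z\rangle$ is still unfixed. Put it into $O$, and exclude the other unfixed strings of the cell $(t,x_t)$. The strings of that cell that were already in $O$ have $y$-component at most $y$, so now $f_t(x_t)=y'$. The query remains true.

Both cases preserve the three properties. After $q$ queries the verdict is determined, while the cell $(q,x_q)$ is untouched. Fill that cell so that the verdict is wrong. ∎

## 6 Conclusions and future work

For every state bound $m=O(\log n)$, model checking $\mathsf{AB}$ and $\mathsf{A\overline{A}B}$ under homogeneity is complete for $\mathbf{P}^{\mathbf{NP}[O(m\log n/\log m)]}$. Both bounds have the same shape: about $\log n/\log m$ levels, each accounting for about $m$ oracle answers. On a fixed system, flatness of the reachable bisimulation quotient separates the polynomial cases of $\mathsf{AB}$ from the $\mathbf{P}^{\mathbf{NP}[O(\log n)]}$-complete ones.

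Two questions remain. We have not identified the exact class for state bounds between $\omega(\log n)$ and $n^{o(1)}$, where Theorem 4 gives only relativized evidence against a similar characterization. We have also not classified growing families of flat systems. These include the structures used in the reduction of [3], and in them a track cannot return to an earlier component to read the answers stored there.
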